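\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lnat}{L$^\natural$}
\DeclareMathOperator{\Cp}{Cap}

\title{A correlation inequality behind the maximum probability of ultra log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Jakimiuk et al.\ (2024) showed that the Poisson law has the smallest maximum probability among ultra log-concave laws with a given integral mean, and Aravinda (2025) showed that this can fail for other means. We identify the first result as a case of an analogue of the Gaussian correlation inequality, which holds for all means. For independent log-concave random variables, and more generally for tree-indexed random walks with independent log-concave steps, we prove that \Lnat-log-concave functions with a common barycenter are positively correlated. These functions include the indicators of all sets defined by bounds on the coordinates and on their differences. We also bound, in terms of the mean, every R\'enyi entropy of order $\alpha\in(1,\infty]$ of a random vector with strongly log-concave generating function. This bound is sharp per coordinate as the dimension grows.
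\end{abstract}

\section{Introduction}

A sequence $a:\Z\to[0,\infty)$ is \textit{log-concave} if its support is an interval and $a(n)^2\geq a(n-1)\,a(n+1)$ for all $n$. An integer-valued random variable is called log-concave when its mass function $p$ is. It is \textit{ultra log-concave} (ULC) when it takes values in $\N=\{0,1,2,\dots\}$ and $n!\,p(n)$ is log-concave. Thus the ULC laws are those with a log-concave density relative to a Poisson law $\pi_\lambda(n)=e^{-\lambda}\lambda^n/n!$. The class is central to the study of negative dependence \cite{Pem}. Within it, for a fixed mean, the Poisson law has the largest entropy \cite{J} and the largest exponential moments \cite{AMM,Yu}. Jakimiuk, Murawski, Nayar and S\l obodianiuk found a further extremal property \cite[Theorem 2]{JMNS}.

\begin{theorem}[\cite{JMNS}]\label{thm:JMNS}
Let $X$ be ULC with mean $\mu\in\N$, and let $Z\sim\mathrm{Pois}(\mu)$. Then $\PP\{X=\mu\}\geq\PP\{Z=\mu\}$. Consequently,
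\begin{equation}\label{eq:max}
\max_n\PP\{X=n\}\geq\max_n\PP\{Z=n\}.
\end{equation}
\end{theorem}

Using truncated Poisson laws with mean between $1$ and $2$, Aravinda \cite{A} showed that (\ref{eq:max}) can fail when $\mu$ is not an integer. This raises the question of what integrality is needed for, and which statement holds without it. \vskip2mm

Put $f=p/\pi_\mu$ and $g=\one_{\{\mu\}}$. Theorem \ref{thm:JMNS} then reads
\begin{equation}\label{eq:corr}
\E[f(Z)\,g(Z)]\geq\E[f(Z)]\;\E[g(Z)].
\end{equation}
Both functions are log-concave, and integrality is what allows the indicator of a point to have the same barycenter as $f$. For a Gaussian vector $Z$ and indicators of symmetric convex sets, (\ref{eq:corr}) is Royen's Gaussian correlation inequality \cite{R}. Nakamura and Tsuji \cite{NT} extended it to convex sets with a common barycenter, answering a question of Szarek and Werner \cite{SW}. Our main result is an inequality of this kind in every dimension, for Poisson variables and for all other log-concave ones. \vskip2mm

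The appropriate notion of convexity comes from discrete convex analysis \cite{Mur}. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $\one=(1,\dots,1)$. A function $f:\Z^d\to[0,\infty)$ is \textit{\Lnat-log-concave} if
\begin{equation}\label{eq:L}
f\big((x-t\one)\vee y\big)\;f\big(x\wedge(y+t\one)\big)\geq f(x)\,f(y)\qquad\text{for all }x,y\in\Z^d,\ t\in\N .
\end{equation}
On $\R^d$ we use the same definition with real $t\geq0$. For $d=1$, (\ref{eq:L}) is ordinary log-concavity. The class is closed under products, and it contains every log-concave function of a coordinate $x_i$ or of a difference $x_i-x_j$. In particular it contains the indicator of every set
\begin{equation}\label{eq:alc}
\{x:\ x_i-x_j\leq c_{ij}\ \text{ for all } 0\leq i,j\leq d\},\qquad x_0:=0,\quad c_{ij}\in(-\infty,\infty].
\end{equation}

For each $i\in\{1,\dots,d\}$ fix a parent $i^-\in\{0,\dots,i-1\}$. The \textit{tree-indexed walk} with steps $Z_1,\dots,Z_d$ is the vector $S=(S_1,\dots,S_d)$ defined by $S_0=0$ and $S_i=S_{i^-}+Z_i$. The choice $i^-=0$ gives $S=(Z_1,\dots,Z_d)$, and the choice $i^-=i-1$ gives the usual random walk. The \textit{barycenter} of a function $f\geq0$ is $\E[Sf(S)]/\E[f(S)]$. Whenever we speak of it, we assume that $\E[f(S)]>0$ and $\E[(1+|S|)f(S)]<\infty$.

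\begin{theorem}\label{thm:main}
Let $S$ be a tree-indexed walk with independent, integer-valued, log-concave steps. If $f_1,\dots,f_r$ are \Lnat-log-concave functions on $\Z^d$ with the same barycenter, then
\begin{equation}\label{eq:main}
\E\Big[\prod_{j=1}^r f_j(S)\Big]\geq\prod_{j=1}^r\E[f_j(S)].
\end{equation}
\end{theorem}

\begin{cor}\label{cor:cont}
Let $S$ be a tree-indexed walk whose steps are independent and have log-concave densities on $\R$. Then (\ref{eq:main}) holds for all bounded, almost everywhere continuous, \Lnat-log-concave functions on $\R^d$ with the same barycenter.
\end{cor}

In both settings, two sets $K,L$ of the form (\ref{eq:alc}) with $\E[S\mid S\in K]=\E[S\mid S\in L]$ therefore satisfy
$$\PP\{S\in K\cap L\}\geq\PP\{S\in K\}\;\PP\{S\in L\}.$$
Neither set has to be monotone, symmetric, or a slab. \vskip2mm

The closest non-Gaussian results known to us are the following. Eskenazis, Nayar and Tkocz \cite{ENT} deduced from Royen's theorem its analogue for products of Gaussian mixtures. Bonnefont, Hillion and Saumard \cite{BHS} asked what remains true for general product measures. They proved (\ref{eq:corr}) for unconditional, coordinatewise quasi-concave functions and, when the measure is symmetric, for even functions whose logarithms have nonnegative second partial derivatives. For independent Bernoulli coordinates, where the barycenter determines the one-dimensional marginals, Theorem \ref{thm:main} follows from Ruozzi's lower bound on log-supermodular partition functions \cite{Ru}.

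\begin{remark} We record two special cases, and show that two of the hypotheses cannot be dropped.
\begin{enumerate}
\item \textbf{ULC laws with an arbitrary mean.} Let $p$ and $q$ be ULC mass functions with the same mean $\mu>0$. Theorem \ref{thm:main} with $d=1$, applied to $p/\pi_\mu$ and $q/\pi_\mu$, gives
\begin{equation}\label{eq:pq}
\sum_n\frac{p(n)\,q(n)}{\pi_\mu(n)}\geq1,
\end{equation}
with equality when either law is Poisson. Theorem \ref{thm:JMNS} is the case where $q$ is a point mass.

\item \textbf{Symmetric constraints.} If the steps are symmetric about $0$, every set $\{|x_i-x_j|\leq c_{ij}\text{ for all } 0\le i<j\le d\}$ of positive probability has barycenter $0$. Hence the Gaussian correlation inequality holds for any two such sets, for every symmetric log-concave step distribution.

\item \textbf{Convexity is not enough.} Let $Z_1,Z_2$ be independent $\mathrm{Pois}(\lambda)$ variables. By continuity we may choose $\lambda$ so that $\E[Z_1\mid Z_1=Z_2]=\frac12$. The lines $\{x_1=x_2\}$ and $\{x_1+x_2=1\}$ then have the same barycenter, but they share no lattice point.

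\item \textbf{Cycles are not allowed.} Condition a random walk with three steps, uniform on $\{-1,0,1\}$, to end at $0$. The symmetric events $\{S_1=0\}$ and $\{S_2=0\}$ each have probability $\frac37$, and their intersection has probability $\frac17<\frac9{49}$.
\end{enumerate}
\end{remark}

The same method applies to the multivariate form of ultra log-concavity used in the theory of negative dependence. We call a random vector $X$ in $\N^d$ a \textit{ULC vector} if its generating function $G(x)=\E[x_1^{X_1}\cdots x_d^{X_d}]$ is strongly log-concave in the sense of Gurvits \cite{G}. This means that $G$ is finite on $(0,\infty)^d$ and that each derivative $\partial^kG$, $k\in\N^d$, is zero or log-concave there. For $d=1$ this is the earlier notion. Examples include vectors with independent ULC coordinates, the occupancy numbers of independently thrown balls, and all laws with a Lorentzian generating polynomial \cite{BH}. See Chen and Wang \cite{CW} for a systematic study.

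\begin{theorem}\label{thm:slc}
Let $X$ be a ULC vector with mean $\mu\in(0,\infty)^d$, and let $Z_i\sim\mathrm{Pois}(\mu_i)$. Let $g_1,\dots,g_d$ be nonzero log-concave sequences on $\N$ with $\E[(Z_i-\mu_i)\,g_i(Z_i)]=0$. Then, for every $\theta\in\R^d$,
$$\E\Big[e^{\langle\theta,X-\mu\rangle}\prod_{i=1}^dg_i(X_i)\Big]\geq\prod_{i=1}^d\E[g_i(Z_i)].$$
\end{theorem}

For integral $\mu$ and $g_i=\one_{\{\mu_i\}}$, this is Gurvits's van der Waerden type inequality \cite{G}. For $\theta=0$, it is the $d$-dimensional form of (\ref{eq:pq}) for two ULC vectors, one of which has independent coordinates. Anari and Oveis Gharan \cite{AO} proved that form for two laws with real stable generating polynomials. We do not know whether it holds for two arbitrary ULC vectors. \vskip2mm

Finally, we return to (\ref{eq:max}) and its entropic versions. The R\'enyi entropy of order $\alpha$ is $H_\alpha(X)=\frac1{1-\alpha}\log\sum_kp(k)^\alpha$, and $H_\infty(X)=-\log\max_kp(k)$. In dimension one, the Poisson law maximizes $H_\alpha$ among ULC laws of given mean when $\alpha\leq1$, but not in general when $\alpha>1$ \cite{MM}. The case $\alpha=1$ was extended to ULC vectors with downward closed support in \cite[Theorem 5.3]{CW}. To treat $\alpha>1$, define for $\lambda>0$
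\begin{align*}
h_\alpha(\lambda)&=\frac1{1-\alpha}\,\log\,\min_{\theta\in\R}\,\sum_{n\geq0}\pi_\lambda(n)^\alpha\,e^{\theta(n-\lambda)},\qquad1<\alpha<\infty,\\
h_\infty(\lambda)&=H_\infty(\mathrm{Pois}(\lambda))+(\lambda-\lfloor\lambda\rfloor)\log\frac{\lceil\lambda\rceil}{\lambda}.
\end{align*}

\begin{theorem}\label{thm:renyi}
Let $1<\alpha\leq\infty$. Every ULC vector $X$ with mean $\mu\in(0,\infty)^d$ satisfies
$$H_\alpha(X)\leq\sum_{i=1}^dh_\alpha(\mu_i).$$
In particular, if $Z$ has independent $\mathrm{Pois}(\mu_i)$ coordinates, then
\begin{equation}\label{eq:maxd}
\max_k\PP\{X=k\}\ \geq\ \prod_{i=1}^d\Big(\frac{\mu_i}{\lceil\mu_i\rceil}\Big)^{\mu_i-\lfloor\mu_i\rfloor}\;\max_k\PP\{Z=k\}.
\end{equation}
If the value $h_\alpha(\lambda)$ is lowered at any $\lambda>0$, the entropy bound becomes false in all large dimensions.
\end{theorem}

We do not claim that these bounds are optimal for a fixed $d$. Section \ref{sec:ex} shows that multinomial laws attain them up to $O(\log d)$ in the entropy when the means $\mu_i$ are equal. At a non-integral mean, the failure observed in \cite{A} thus becomes exponentially large in the dimension, and (\ref{eq:maxd}) gives its exact rate.

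\section{The correlation inequality}

A product of functions with a common barycenter usually has a different barycenter, so (\ref{eq:main}) is not suited to induction. We work instead with Gurvits's capacity \cite{G}. For a finite measure $\nu$ on $\R^d$ and $m\in\R^d$, set
$$\Cp_m(\nu)=\inf_{\theta\in\R^d}\int e^{\langle\theta,x-m\rangle}\,d\nu(x).$$
Nonnegative summable functions on $\Z^d$ are regarded as measures. Capacity is increasing in $\nu$, multiplicative over product measures, and at most the total mass. If finitely supported functions $F_N$ decrease pointwise to $F$, then $\Cp_m(F_N)\to\Cp_m(F)$, because the infima over $N$ and $\theta$ commute. We need two more facts. \vskip3mm

\noindent\textbf{\underline{Fact I:}} \textit{Let $\nu$ be a nonzero finite measure with barycenter $m$, and let $A$ be the affine hull of its support. If finite measures $\nu_N$ on $A$ converge weakly to $\nu$, then $\Cp_m(\nu_N)\to\nu(\R^d)$.}

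\begin{proof}
The choice $\theta=0$ gives the upper bound. Since $m\in A$, only vectors $\theta$ in the linear space $A-m$ matter. It therefore suffices to show that $\liminf\int e^{\langle\theta_N,x-m\rangle}d\nu_N\geq\nu(\R^d)$ for every sequence $\theta_N\in A-m$. Passing to subsequences leaves two cases.

Suppose that $\theta_N\to\theta$. For any continuous, compactly supported $0\leq\chi\leq1$, the lower limit is at least $\int\chi\,e^{\langle\theta,x-m\rangle}d\nu$. Let $\chi\uparrow1$ and apply Jensen's inequality.

Suppose that $|\theta_N|\to\infty$ and $\theta_N/|\theta_N|\to v$. Under $\nu$, the function $\langle v,x-m\rangle$ has integral zero, and it does not vanish almost everywhere since $v\in A-m$. So it exceeds some $2\delta>0$ on a bounded open set $U$ with $\nu(U)>0$. For large $N$ the integral is at least $e^{\delta|\theta_N|}\nu_N(U)$, which tends to infinity.
\end{proof}

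Call a nonnegative function $F$ of finitely many integer variables \textit{admissible} if
$$F(x\vee y)\,F(x\wedge y)\geq F(x)\,F(y)\qquad\text{and}\qquad F(x+\one)=F(x)\qquad\text{for all }x,y.$$
Comparing the points $(0,x)$ and $(t,y+t\one)$ shows that $f$ satisfies (\ref{eq:L}) if and only if $F(x_0,\dots,x_d)=f(x_1-x_0,\dots,x_d-x_0)$ is admissible. A log-concave function of the difference of two variables is admissible. So is any product of admissible functions of subsets of the variables. \vskip3mm

\noindent\textbf{\underline{Fact II:}} \textit{Summing an admissible function over some of its variables gives an admissible function of the others, provided the sums are finite. Every nonzero, finitely supported \Lnat-log-concave function is a decreasing limit of strictly positive \Lnat-log-concave functions.}

\begin{proof}
By the four functions theorem \cite{AD} (see also \cite{KR}), the inequality $F(x\vee y)F(x\wedge y)\geq F(x)F(y)$ on a product of chains passes to marginals. Invariance under adding $\one$ clearly does too. It follows that $f_N(x)=\sum_zf(z)\prod_ie^{-N|x_i-z_i|}$ is \Lnat-log-concave whenever $f$ is, and these functions are positive and decrease to $f$.
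\end{proof}

\subsection{A One-variable Inequality}

\begin{lemma}\label{lem:one}
Let $w:\Z\to[0,\infty)$ have finite support, let $a$ and $b$ be log-concave sequences, and let $m\in\R$. Then
$$\Cp_m(wa)\,\Cp_m(wb)\leq\Cp_m(w)\,\Cp_m(wab).$$
\end{lemma}

\begin{proof}
We may assume that $wa$ and $wb$ are nonzero. Let $I$ be the convex hull of the support of $w$. Restricting $a$ and $b$ to $I$ and applying Fact II, we may also assume that they are strictly positive. If $m\notin I$, all four capacities vanish. If $m$ is an endpoint of $I$, then $\Cp_m(F)=F(m)$ for every $F$ supported in $I$, and equality holds.

Let $m$ be interior to $I$. For $c\in\{1,a\}$ and $t\in[0,1]$, the function
$$\theta\mapsto\sum_nw(n)\,c(n)\,b(n)^t\,e^{\theta(n-m)}$$
has positive second derivative and tends to infinity as $\theta\to\pm\infty$. Its minimizer is therefore unique and smooth in $t$. At the minimizer, the summands normalized to have sum $1$ form a law $\nu_{c,t}$ with mean $m$, and
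\begin{equation}\label{eq:der}
\frac{d}{dt}\log\Cp_m(w\,c\,b^t)=\sum_n\nu_{c,t}(n)\log b(n).
\end{equation}

We compare the two laws by the classical sign-change argument \cite{W,Yu}. On the support of $w$, the ratio $\nu_{a,t}/\nu_{1,t}$ agrees with a log-concave sequence. Hence there are integers $u\leq v$ such that $\nu_{a,t}-\nu_{1,t}$ is nonnegative on $[u,v]$ and nonpositive elsewhere. Let $\ell$ be the chord of the concave sequence $\log b$ through $u$ and $v$, or a supporting line at $u$ if $u=v$. Then $\log b-\ell$ has the same sign pattern. The two laws have equal mass and equal mean, so
$$\sum_n(\nu_{a,t}-\nu_{1,t})(n)\,\log b(n)=\sum_n(\nu_{a,t}-\nu_{1,t})(n)\,\big(\log b(n)-\ell(n)\big)\geq0.$$
By (\ref{eq:der}), the ratio $\Cp_m(wab^t)/\Cp_m(wb^t)$ is nondecreasing in $t$. Comparing $t=0$ with $t=1$ proves the lemma.
\end{proof}

\subsection{A Two-variable Inequality}

The next lemma replaces two independent steps by a single common one.

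\begin{lemma}\label{lem:two}
Let $w:\Z\to[0,\infty)$ have finite support, let $\Phi:\Z^2\to(0,\infty)$ be \Lnat-log-concave, and let $m\in\R$. Then
$$\Cp_{(m,m)}\big(w(u)\,w(v)\,\Phi(u,v)\big)\leq\Cp_m(w)\;\Cp_m\big(w(u)\,\Phi(u,u)\big).$$
\end{lemma}

\begin{proof}
Let $\varphi=\log\Phi$. Define $A,B:\Z\to\R$ by $A(0)=\varphi(0,0)$, $B(0)=0$ and
\begin{align*}
A(n+1)-A(n)&=\varphi(n+1,n)-\varphi(n,n),\\
B(n+1)-B(n)&=\varphi(n+1,n+1)-\varphi(n+1,n).
\end{align*}
Then $A(n)+B(n)=\varphi(n,n)$ for all $n$. These are the usual dual potentials of a monotone transport plan.
\begin{itemize}
\item \textbf{\underline{Claim I}:} $\varphi(u,v)\leq A(u)+B(v)$ for all $u,v$.

By (\ref{eq:L}) with $t=0$, the increment $\varphi(n+1,v)-\varphi(n,v)$ is nondecreasing in $v$. It is thus at most $A(n+1)-A(n)$ when $n\geq v$, and at least this when $n\leq v$. So $u\mapsto\varphi(u,v)-A(u)$ is largest at $u=v$, where it equals $B(v)$.

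\item \textbf{\underline{Claim II}:} $A$ and $B$ are concave.

Apply (\ref{eq:L}) with $t=1$, first to $x=(n+2,n+1)$, $y=(n,n)$, and then to $x=(n+2,n+2)$, $y=(n+1,n)$. This gives
\begin{align*}
\varphi(n+1,n)+\varphi(n+1,n+1)&\geq\varphi(n+2,n+1)+\varphi(n,n),\\
\varphi(n+1,n+1)+\varphi(n+2,n+1)&\geq\varphi(n+2,n+2)+\varphi(n+1,n).
\end{align*}
These say that the increments of $A$ and of $B$, respectively, are nonincreasing.
\end{itemize}
By Claim I, the left side in the lemma is at most $\Cp_m(we^A)\Cp_m(we^B)$. By Claim II and Lemma \ref{lem:one}, this is at most $\Cp_m(w)\Cp_m(we^{A+B})$, which is the right side.
\end{proof}

\subsection{Merging Two Walks}

We now prove a form of Theorem \ref{thm:main} that needs no assumption on barycenters. Eliminating one variable at a time while keeping track of capacity is the scheme of \cite{G,AO}.

\begin{prop}\label{prop:cap}
Let $w_1,\dots,w_d$ be nonzero, finitely supported log-concave sequences, and put $W(x)=\prod_{i=1}^dw_i(x_i-x_{i^-})$, where $x_0=0$. For all \Lnat-log-concave $f,g$ on $\Z^d$ and all $m\in\R^d$,
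\begin{equation}\label{eq:cap}
\Cp_m(Wf)\,\Cp_m(Wg)\leq\Cp_m(W)\,\Cp_m(Wfg).
\end{equation}
\end{prop}

\begin{proof}
We may assume that $Wf$ and $Wg$ are nonzero. Restricting $f$ and $g$ to a box that contains the support of $W$ and applying Fact II, we may also assume that they are strictly positive.

Put $m_0=0$, $\delta_i=m_i-m_{i^-}$ and $w_i^{\theta}(u)=w_i(u)\,e^{\theta(u-\delta_i)}$. The linear functionals of $x-m$ are exactly the sums $\sum_i\theta_i(x_i-x_{i^-}-\delta_i)$. In particular, $\Cp_m(W)=\prod_i\Cp_{\delta_i}(w_i)$. For $0\leq j\leq d$, define
$$T_j(\theta,\eta)=\sum_{x,y}f(x)\,g(y)\prod_{i=1}^dw_i^{\theta_i}(x_i-x_{i^-})\prod_{i>j}w_i^{\eta_i}(y_i-y_{i^-}).$$
The sum runs over $x,y\in\Z^d$ with $y_i=x_i$ for all $i\leq j$, and $y_0=0$. Let $c_j=\inf_{\theta,\eta}T_j$. Then $c_0=\Cp_m(Wf)\Cp_m(Wg)$ and $c_d=\Cp_m(Wfg)$, so it is enough to show that
\begin{equation}\label{eq:step}
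c_{j-1}\leq\Cp_{\delta_j}(w_j)\;c_j\qquad\text{for }1\leq j\leq d.
\end{equation}

Fix $j$, and fix all parameters except $\theta_j$ and $\eta_j$. In the sum $T_{j-1}$ we have $y_{j^-}=x_{j^-}$, because $j^-\leq j-1$. Delete from its summand the two factors with $i=j$. Let $\Phi(u,v)$ be the sum of what remains, taken over the configurations with $x_j-x_{j^-}=u$ and $y_j-x_{j^-}=v$. The other steps determine the configuration and range over nonempty finite sets, so $0<\Phi<\infty$. By construction,
\begin{equation}\label{eq:TT}
T_{j-1}=\sum_{u,v}w_j^{\theta_j}(u)\,w_j^{\eta_j}(v)\,\Phi(u,v),\qquad T_j=\sum_uw_j^{\theta_j}(u)\,\Phi(u,u).
\end{equation}

We claim that $\Phi$ is \Lnat-log-concave. Let the root value $x_0=y_0$ vary, and replace $f(x)g(y)$ by $f(x-x_0\one)\,g(y-x_0\one)$. The summand of $\Phi$ becomes an admissible function of $x_0,\dots,x_d,y_j,\dots,y_d$. It is invariant under a common shift of these variables, so we may normalize $x_{j^-}=0$ in place of $x_0=0$. Hence $\Phi(u,v)=\Psi(0,u,v)$, where $\Psi(x_{j^-},x_j,y_j)$ is the sum of this function over all the other variables. By Fact II, $\Psi$ is admissible, which proves the claim.

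Lemma \ref{lem:two} and (\ref{eq:TT}) now give $\inf_{\theta_j,\eta_j}T_{j-1}\leq\Cp_{\delta_j}(w_j)\,\inf_{\theta_j}T_j$. Taking the infimum over the remaining parameters yields (\ref{eq:step}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m$ be the common barycenter. Let $w_i$ be the mass function of the $i$th step restricted to $[-N,N]$, and let $W_N$ be the corresponding product. We have $\Cp_m(W_N)\leq1$, and products of the $f_j$ are \Lnat-log-concave. Repeated use of (\ref{eq:cap}) therefore gives, for large $N$,
\begin{equation}\label{eq:chain}
\E\Big[\prod_jf_j(S)\Big]\geq\Cp_m\Big(W_N\prod_jf_j\Big)\geq\prod_j\Cp_m(W_Nf_j).
\end{equation}
By Fact I, $\Cp_m(W_Nf_j)\to\E[f_j(S)]$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
The variables $\lfloor NZ_i\rfloor$ are log-concave, since the convolution of a log-concave density with the indicator of an interval is log-concave. Let $S^N$ be the walk with these steps, so that $S^N/N\to S$. The functions $f_j(\cdot/N)$ are \Lnat-log-concave on $\Z^d$. The inequalities (\ref{eq:chain}) hold at any point and any truncation level. We apply them to $S^N$ and these functions at the point $Nm$, with the steps restricted to $[-N^2,N^2]$. After rescaling by $1/N$ they read
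$$\E\Big[\prod_jf_j(S^N/N)\Big]\geq\prod_j\Cp_m(\nu_{j,N}),$$
where $\nu_{j,N}$ is $f_j$ times the truncated law of $S^N/N$. The vector $S$ has a density, and the $f_j$ are bounded and almost everywhere continuous. So the left side tends to $\E[\prod_jf_j(S)]$, and $\nu_{j,N}$ converges weakly to $f_j$ times the law of $S$. This limit has barycenter $m$, and the affine hull of its support is $\R^d$. Fact I completes the proof.
\end{proof}

\begin{remark}
No larger class of functions that is closed under products satisfies (\ref{eq:cap}). Take $i^-=0$, let $W$ be the indicator of a box $Q$ containing two given points $x,y\in\Z^d$, and let $m=(x+y)/2$. Let $g$ be the indicator of $\{\lfloor m\rfloor,\lceil m\rceil\}$, which is a set of the form (\ref{eq:alc}). If (\ref{eq:cap}) holds for $f^N$ and $g$, then
$$\big(f(x)f(y)\big)^{N/2}\leq|Q|\,\big(f(\lfloor m\rfloor)\,f(\lceil m\rceil)\big)^{N/2}.$$
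Letting $N\to\infty$ gives $f(x)f(y)\leq f(\lfloor m\rfloor)f(\lceil m\rceil)$. This midpoint condition is equivalent to (\ref{eq:L}); see \cite[Chapter 7]{Mur}.
\end{remark}

\section{Ultra log-concave vectors}

To apply Lemma \ref{lem:one} to a ULC vector, we need its marginals to remain ULC after the coordinates are reweighted. For $a:\N^d\to[0,\infty)$ and $k\in\N^d$, consider the matrix
$$M_k(a)=\big(a(k)\,a(k+e_i+e_j)-a(k+e_i)\,a(k+e_j)\big)_{i,j=1}^d.$$
The next fact is contained in \cite[Theorem 4.26]{CW}. We include a short proof in the spirit of Oppenheim's trickle-down argument \cite{O}. \vskip3mm

\noindent\textbf{\underline{Fact III:}} \textit{Suppose that the support of $a$ is finite and downward closed, and that $M_k(a)\preceq0$ for all $k$. Let $P(x)=\sum_ka(k)x^k/k!$. Then every nonzero $\partial^kP$ is positive on $[0,\infty)^d$ and satisfies $\nabla^2\log\partial^kP\preceq0$ there.}

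\begin{proof}
The shifts $a(\cdot+e_i)$ satisfy the same hypotheses. By induction on the degree, we may assume the statement for all $\partial_iP$ and prove it for $P\neq0$. Discard the variables on which $P$ does not depend. Then $a(0)>0$ and all $a(e_i)>0$, so $u=\log P$ is smooth and $u_i=\partial_iu>0$ on the closed orthant. Let $H=\nabla^2u$. Since $\log\partial_iP=u+\log u_i$, the induction hypothesis says that
$$\partial_iH\preceq-u_iH+u_i^{-1}He_ie_i^{\mathsf T}H.$$
Fix $x\in[0,\infty)^d$, and let $\sigma(t)$ be the largest eigenvalue of $H(tx)$ for $0\leq t\leq1$. This is a Lipschitz function. Wherever it is differentiable, $\sigma'=\sum_ix_i\langle v,\partial_iH\,v\rangle$ for a unit top eigenvector $v$. Hence, almost everywhere,
$$\sigma'\leq\sum_ix_i\big(-u_i\sigma+u_i^{-1}\sigma^2\big)\leq C|\sigma|$$
for some constant $C$. Also $\sigma(0)\leq0$, because $H(0)=M_0(a)/a(0)^2$. Gronwall's inequality for $\max(\sigma,0)$ gives $\sigma(1)\leq0$.
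\end{proof}

\noindent\textbf{\underline{Fact IV:}} \textit{Let $p$ be the mass function of a ULC vector, and let $b_1,\dots,b_d$ be log-concave sequences supported in $\{0,\dots,N\}$. For each $j$, the sequence
$$c(n)=n!\sum_{k:\,k_j=n}p(k)\prod_{i=1}^db_i(k_i)$$
is log-concave (possibly zero).}

\begin{proof}
Take $j=1$. By (\ref{eq:L}), log-concavity is preserved under pointwise limits. Using Fact II, we may therefore assume that each $b_i$ is positive on $\{0,\dots,N\}$.

For $\varepsilon>0$ put $a_\varepsilon(k)=\partial^kG(\varepsilon\one)$, which tends to $k!\,p(k)$ as $\varepsilon\to0$. The support of $a_\varepsilon$ is downward closed, and $M_k(a_\varepsilon)\preceq0$ because $\partial^kG$ is zero or log-concave. Multiplication by $b_i(k_i)$ preserves both properties. Indeed, write $\beta_s=b_i(k_i+s)$, and let $D$ be the diagonal matrix with $D_{ii}=\beta_1$ and all other diagonal entries $\beta_0$. Then for any $a$,
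$$M_k(a\,b_i)=D\,M_k(a)\,D-(\beta_1^2-\beta_0\beta_2)\,a(k)\,a(k+2e_i)\,e_ie_i^{\mathsf T}.$$

So Fact III applies to $a=a_\varepsilon\prod_ib_i$. Write $P(t,1,\dots,1)=\sum_nc_\varepsilon(n)t^n/n!$. The support of $c_\varepsilon$ is an initial segment of $\N$, and log-concavity of the $n$th derivative at $t=0$ gives $c_\varepsilon(n)c_\varepsilon(n+2)\leq c_\varepsilon(n+1)^2$. Finally, $c_\varepsilon\to c$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slc}]
Fix $N$, and let $w_i$ be the restriction of $\pi_{\mu_i}$ to $\{0,\dots,N\}$. For $0\leq j\leq d$, let $F_j$ be the restriction of $p(k)\prod_{i\leq j}g_i(k_i)$ to $\{0,\dots,N\}^d$. Multiply $F_{j-1}$ by $\prod_{i\neq j}e^{\eta_i(k_i-\mu_i)}$ and sum over all coordinates except $k_j$. By Fact IV, the result is $w_ja$ for a log-concave sequence $a$. The same operation turns $F_j$ into $w_jag_j$. Since $\Cp_{\mu_j}(w_j)\leq1$, Lemma \ref{lem:one} gives
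$$\Cp_{\mu_j}(w_jag_j)\geq\Cp_{\mu_j}(w_ja)\,\Cp_{\mu_j}(w_jg_j).$$
Taking the infimum over the $\eta_i$, we obtain $\Cp_\mu(F_j)\geq\Cp_\mu(F_{j-1})\Cp_{\mu_j}(w_jg_j)$. Therefore
$$\E\Big[e^{\langle\theta,X-\mu\rangle}\prod_ig_i(X_i)\Big]\geq\Cp_\mu(F_d)\geq\Cp_\mu(F_0)\prod_i\Cp_{\mu_i}(w_ig_i).$$
As $N\to\infty$, Fact I gives $\Cp_\mu(F_0)\to1$ and $\Cp_{\mu_i}(w_ig_i)\to\E[g_i(Z_i)]$.
\end{proof}

\begin{proof}[Proof of the bounds in Theorem \ref{thm:renyi}]
First let $\alpha<\infty$. The sum defining $h_\alpha(\mu_i)$ is finite and smooth in $\theta$, and it tends to infinity as $\theta\to\pm\infty$. Let $\tau_i$ be its minimizer and $\gamma_i$ its minimum, and put $\gamma=\prod_i\gamma_i$. The sequence
$$g_i(n)=\pi_{\mu_i}(n)^{\alpha-1}e^{\tau_i(n-\mu_i)}$$
is log-concave, and $\E[g_i(Z_i)]=\gamma_i$. Stationarity at $\tau_i$ says that $\E[(Z_i-\mu_i)g_i(Z_i)]=0$. Let $\psi(k)=e^{-\langle\tau,k-\mu\rangle/\alpha}\prod_ig_i(k_i)$. Then
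$$\sum_k\psi(k)^{\alpha/(\alpha-1)}=\prod_i\sum_n\pi_{\mu_i}(n)^\alpha e^{\tau_i(n-\mu_i)}=\gamma.$$
Theorem \ref{thm:slc} with $\theta=-\tau/\alpha$, followed by H\"older's inequality, gives
$$\gamma\leq\sum_kp(k)\,\psi(k)\leq\Big(\sum_kp(k)^\alpha\Big)^{1/\alpha}\gamma^{1-1/\alpha}.$$
Thus $\sum_kp(k)^\alpha\geq\gamma$, which is the asserted bound.

Now let $\alpha=\infty$. For $\lambda>0$ put $\tau(\lambda)=\log\frac{\lambda}{\lfloor\lambda\rfloor+1}$. The concave sequence $\log\pi_\lambda$ lies below the line through its values at $\lfloor\lambda\rfloor$ and $\lfloor\lambda\rfloor+1$. Since $\lfloor\lambda\rfloor$ is a mode of $\pi_\lambda$, this reads
\begin{equation}\label{eq:line}
\pi_\lambda(n)\leq e^{-h_\infty(\lambda)+\tau(\lambda)(n-\lambda)},\qquad\text{with equality for }n=\lfloor\lambda\rfloor,\ \lfloor\lambda\rfloor+1.
\end{equation}
Let $q_i$ be the law on $\{\lfloor\mu_i\rfloor,\lfloor\mu_i\rfloor+1\}$ with mean $\mu_i$. Apply Theorem \ref{thm:slc} with $g_i=q_i/\pi_{\mu_i}$ and $\theta_i=\tau(\mu_i)$. By the equality case of (\ref{eq:line}),
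$$1\leq e^{\sum_ih_\infty(\mu_i)}\sum_kp(k)\prod_iq_i(k_i)\leq e^{\sum_ih_\infty(\mu_i)}\max_kp(k).$$
This is (\ref{eq:maxd}).
\end{proof}

\section{An example: multinomial distributions}\label{sec:ex}

It remains to prove the last assertion of Theorem \ref{thm:renyi}. For $\alpha>1$, the sum $\sum_k\PP\{Z=k\}^\alpha$ gives extra weight to vectors $k$ whose total is below its mean. Fixing the total removes these vectors and keeps the law ULC.

\begin{ex}
Fix $\lambda>0$ and $1<\alpha\leq\infty$. Let $B$ take values in $\{\lfloor d\lambda\rfloor,\lfloor d\lambda\rfloor+1\}$ and have mean $d\lambda$. Throw $B$ balls independently and uniformly into $d\geq2$ boxes, and let $X$ be the vector of occupancy numbers. Then $X$ is a ULC vector with mean $\lambda\one$, and
$$H_\alpha(X)\geq d\,h_\alpha(\lambda)-C\log d,$$
where $C$ depends only on $\alpha$ and $\lambda$. Moreover, $h_\alpha(\lambda)>H_\alpha(\mathrm{Pois}(\lambda))$ unless $\alpha=\infty$ and $\lambda$ is an integer.
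\end{ex}

\begin{proof}
The generating function of $X$ is $\phi((x_1+\dots+x_d)/d)$, where $\phi(t)=\E[t^B]$. The roots of $\phi$ are real and nonpositive, and hence so are those of its nonzero derivatives. These polynomials are therefore log-concave on $(0,\infty)$, and $X$ is a ULC vector.

Write $|k|=k_1+\dots+k_d$. Independent Poisson variables conditioned on their sum are multinomial, so
$$p(k)=\frac{\PP\{B=|k|\}}{\pi_{d\lambda}(|k|)}\prod_{i=1}^d\pi_\lambda(k_i).$$
On the support of $p$ we have $\big||k|-d\lambda\big|\leq1$, and Stirling's formula gives $\pi_{d\lambda}(|k|)\geq1/(C_1\sqrt d)$ with $C_1=C_1(\lambda)$. Hence, for every $s\in\R$,
\begin{equation}\label{eq:dom}
p(k)\leq C_1\sqrt d\;e^{|s|}\prod_{i=1}^d\pi_\lambda(k_i)\,e^{s(k_i-\lambda)}.
\end{equation}
If $\alpha<\infty$, take $s=\tau/\alpha$, where $\tau$ is the minimizer in the definition of $h_\alpha(\lambda)$. Raising (\ref{eq:dom}) to the power $\alpha$ and summing, we get
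$$\sum_kp(k)^\alpha\leq(C_1\sqrt d)^\alpha\,e^{|\tau|}\,e^{(1-\alpha)\,d\,h_\alpha(\lambda)}.$$
If $\alpha=\infty$, take $s=\tau(\lambda)$. Then (\ref{eq:line}) gives $\max_kp(k)\leq C_1\sqrt d\,e^{|s|}e^{-d\,h_\infty(\lambda)}$. In both cases the lower bound on $H_\alpha(X)$ follows.

For $\alpha=\infty$, the last statement is clear from the definition. For $\alpha<\infty$, let $Y$ have mass function proportional to $\pi_\lambda^\alpha$. The identity $n\,\pi_\lambda(n)=\lambda\,\pi_\lambda(n-1)$ gives $\E[Y^\alpha]=\lambda^\alpha$, and so $\E[Y]<\lambda$ by the strict form of Jensen's inequality. Thus $\sum_n\pi_\lambda(n)^\alpha e^{\theta(n-\lambda)}$ has negative derivative at $\theta=0$, and its minimum is smaller than $\sum_n\pi_\lambda(n)^\alpha$.
\end{proof}

\end{document}
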